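# Sharp Expected Rates for Adaptive Variance-Reduced Extragradient under Generalized Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

The method AEG-VR of Chu, Liu, and Huang solves finite-sum variational inequalities (VIs) with $\alpha$-symmetric generalized-smooth components and a $p$-quasi-sharp mean. It uses no line search and no problem constants. Its expected rates are known only under uniform tail conditions on the random trajectory, and these fail even for a one-dimensional linear problem. We ask how fast the expected error decays without them, and we answer this for all $p$ and $\alpha$.

The expected squared distance to the solution set converges linearly for $1<p<2$, and for $p=2$ with $\alpha<1$. For $p=2$ and $\alpha=1$, the worst-case rate is $\exp(-\Theta(\sqrt k))$. For $p=1$, it is $\exp(-\Theta(k^{(1-\alpha)/(3-\alpha)}))$ if $\alpha<1$, and polynomial if $\alpha=1$. For $p>2$, the rate $k^{-2/(p-2)}$ holds in probability, but the exponent in expectation can be arbitrarily small, even with two Lipschitz components on a box. Changing one term of the stepsize rule gives linear convergence in expectation for all $1\le p\le2$ and $\alpha\le1$.

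## 1 Introduction

Let $U\subseteq\mathbb R^m$ be closed and convex. We study the finite-sum VI of finding $u^*\in U$ with

$$
\langle F(u^*),u-u^*\rangle\ge0\quad\forall u\in U,\qquad F=\frac1N\sum_{i=1}^NF_i .\tag{1.1}
$$

Its solution set is denoted by $U^*$.

**Generalized smoothness and quasi-sharpness.** Following Zhang et al. [18] and Chen et al. [2], an operator $G$ is $\alpha$-symmetric if

$$
\|G(u)-G(v)\|\le\Big(L_0+L_1\max_{\theta\in[0,1]}\|G(\theta u+(1-\theta)v)\|^\alpha\Big)\|u-v\|,\qquad u,v\in U.\tag{1.2}
$$

In place of monotonicity we assume $p$-quasi-sharpness:

$$
\langle F(u),u-u^*\rangle\ge\mu\operatorname{dist}^p(u,U^*),\qquad u\in U,\ u^*\in U^*.\tag{1.3}
$$

Deterministic methods under (1.2) are analyzed in [3, 6, 14, 16]. For general stochastic oracles, Vankov et al. [17] obtain sublinear expected rates when $\alpha\le1/2$. Novoselov et al. [12] treat monotone operators with strong-growth noise by restarts.

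**Line-search-free stepsizes and variance reduction.** Deterministic VI methods can take their stepsizes from observed difference quotients [13, 15]. The variance-reduced extragradient method of Alacaoglu and Malitsky [1] uses a known Lipschitz constant and converges linearly in expectation under error bounds [11]. Chu, Liu, and Huang [4] combine the two ideas in AEG-VR and prove almost-sure convergence under (1.2)–(1.3). Theirs is the closest earlier work.

**Uniform tail conditions.** Theorem 4.6 of [4] gives expected rates that are linear for $p\le2$ and $\mathcal O(k^{-2/(p-2)})$ for $p>2$. It assumes that, almost surely:

- the stepsizes have a deterministic positive lower bound;
- all large stepsize drops and forced snapshot updates occur before a deterministic time;
- for $p<2$, the distance to $U^*$ has a deterministic upper bound.

These are assumptions on the run of the algorithm, and very simple problems violate them (Remark 3.8). They also exclude a specific risk. The stepsize of AEG-VR can recover only by a bounded factor, so a single unlikely excursion slows down all later iterations. We therefore ask: *what is the expected rate of AEG-VR when assumptions are made only on the problem?*

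**Rare events in stochastic iterations.** Related effects are known in other settings. Rare paths destroy the moments of Euler schemes [9]. Multiplicative noise produces power-law tails, which are studied through fractional moments [7, 10]. Balancing the probability of a trap against the delay it causes produces stretched exponentials [5]. We use these ideas, together with the exponential drift method of Hajek [8].

**Main contributions.**

(i) **Rates without tail conditions.** We prove the upper bounds in Table 1, with no boundedness assumption on $U$ or $U^*$. To our knowledge, they include the first unconditional expected linear rate for a parameter-free, line-search-free variance-reduced method under (1.2)–(1.3).

(ii) **Matching lower bounds.** Every entry of Table 1 is attained, for every admissible choice of the algorithmic parameters. In particular, the tail conditions cannot be deleted from [4, Theorem 4.6].

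(iii) **A modified stepsize.** Changing the third stepsize candidate gives expected linear convergence on the whole range $1\le p\le2$, $\alpha\le1$, with no extra operator evaluations.

**Table 1.** Worst-case decay of $\mathbb E\operatorname{dist}^2(t^k,U^*)$ for AEG-VR.

| | With tail conditions [4] | Without, $\alpha<1$ | Without, $\alpha=1$ |
|---|---|---|---|
| $p=1$ | linear | $\exp(-\Theta(k^{\frac{1-\alpha}{3-\alpha}}))$ | $k^{-a}$ |
| $1<p<2$ | linear | linear | linear |
| $p=2$ | linear | linear | $\exp(-\Theta(\sqrt k))$ |
| $p>2$ | $\mathcal O(k^{-2/(p-2)})$ | $k^{-a}$ | $k^{-a}$ |

*Notes.* The entry $k^{-a}$ means that each instance has rate $\mathcal O(k^{-a})$ for some $a>0$, and that no $a>0$ works for all instances. For $p<1$, every feasible point is a solution (Lemma 2.2).

**Organization.** Section 2 fixes the setting. Section 3 proves the upper bounds and treats the modified stepsize. Section 4 constructs the hard instances, and Section 5 concludes.

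## 2 Preliminaries

### 2.1 Notation and Assumptions

We write $P_U$ for the Euclidean projection onto $U$, and set

$$
d(u):=\operatorname{dist}(u,U^*),\qquad H(u):=\max_{i}\|F_i(u)\|.
$$

The letters $c,C$ denote positive deterministic constants that may change between occurrences. They may depend on the instance, the initial point, and the algorithmic parameters, but not on the iteration index.

**Assumption 1.** $U$ is nonempty, closed, and convex.

**Assumption 2.** Each $F_i$ is continuous and satisfies (1.2), with common constants $L_0,L_1\ge0$ and $\alpha\in(0,1]$.

**Assumption 3.** $U^*\neq\emptyset$, and (1.3) holds with $p,\mu>0$.

In [4], the mean $F$ is also assumed to satisfy (1.2). Our upper bounds do not need this, and all our examples satisfy it.

### 2.2 Auxiliary Results

**Proposition 2.1** ([2, Proposition 1]; see also [17, Proposition 2.2]). *If $G$ satisfies (1.2), then for $u,v\in U$,*

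$$
\|G(u)-G(v)\|\le\|u-v\|\cdot\begin{cases}K_0+K_1\|G(v)\|^\alpha+K_2\|u-v\|^{\alpha/(1-\alpha)},&\alpha<1,\\ (L_0+L_1\|G(v)\|)\,e^{L_1\|u-v\|},&\alpha=1,\end{cases}
$$

*where $K_0,K_1,K_2$ depend only on $L_0,L_1,\alpha$.*

Hence, for every $B>0$ there is $C_B$ such that, whenever $\|u-v\|\le B$,

$$
\|F_i(u)-F_i(v)\|\le C_B(1+H(v))^\alpha\|u-v\|,\qquad 1+H(u)\le C_B(1+H(v)).\tag{2.1}
$$

Fixing $v$ in Proposition 2.1 also gives

$$
H(u)\le Ce^{C\|u\|},\qquad\text{and}\qquad H(u)\le C(1+\|u\|)^{1/(1-\alpha)}\ \text{ if }\alpha<1.\tag{2.2}
$$

**Lemma 2.2.** *Under Assumptions 1–3, $U^*$ is closed and convex. If $p<1$, then $U^*=U$.*

*Proof.* By (1.3), each solution lies in the closed convex set $\{v\in U:\langle F(u),u-v\rangle\ge0\ \forall u\in U\}$. Conversely, each point $v$ of this set is a solution, as one sees by letting $u\to v$ along segments.

Suppose $u\in U\setminus U^*$. Let $u^*=P_{U^*}(u)$ and $u_\theta=u^*+\theta(u-u^*)$. Then (1.3) gives $\mu(\theta d(u))^{p-1}\le\|F(u_\theta)\|$ for $\theta\in(0,1]$. For $p<1$, this fails as $\theta\to0$. ∎

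From now on, $p\ge1$. We use two classical inequalities.

**Lemma 2.3.** **(i)** (Ville) *A nonnegative supermartingale $(W_k)_{k\ge1}$ satisfies $\mathbb P(\sup_kW_k\ge x)\le\mathbb EW_1/x$ for $x>0$.*

**(ii)** (Hoeffding) *If $\mathbb EX=0$ and $|X|\le b$, then $\mathbb Ee^X\le e^{b^2/2}$.*

## 3 Expected Rates without Tail Conditions

Assumptions 1–3 are in force throughout this section.

### 3.1 Algorithmic Framework

We write $y^k$ for the point called $t^{k+1/2}$ in [4].

> **Algorithm 1** (AEG-VR [4]).
>
> **Initialization:** Take $t^0=s^0\in U$, $\lambda_0>0$, $\beta\in(0,\frac12)$, $P_1\in(0,1)$, and $w>0$.
>
> *Step 1:* Set $\bar t^k=\beta t^k+(1-\beta)s^k$ and $y^k=P_U(\bar t^k-\lambda_kF(s^k))$.
>
> *Step 2:* Draw $\xi_k$ uniformly from $\{1,\dots,N\}$, and set
> $$\widehat F_k=F(s^k)+F_{\xi_k}(y^k)-F_{\xi_k}(s^k),\qquad t^{k+1}=P_U(\bar t^k-\lambda_k\widehat F_k).$$
>
> *Step 3:* Draw $\zeta_k\sim\mathrm{Bernoulli}(P_1)$. If $\zeta_k=1$, or if $\|t^{k+1}-s^k\|>w$ (the safeguard), set $s^{k+1}=t^{k+1}$. Otherwise set $s^{k+1}=s^k$.
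>
> *Step 4:* With $\eta_k=(k+1)^{-2}$ and $\ell_k=\|F_{\xi_k}(y^k)-F_{\xi_k}(s^k)\|/\|y^k-s^k\|$, set
> $$\lambda_{k+1}=\min\{(1+\eta_k)\lambda_k,\ \beta/\ell_k,\ H(s^{k+1})^{-2}\}.$$

All draws are independent. We put $\ell_k=0$ if $y^k=s^k$, and $1/0=+\infty$. As in [4], the parameters are *admissible* if

$$
w>(1+\beta)R,\qquad R:=\beta w+\sqrt{\bar\lambda},\qquad\bar\lambda:=\lambda_0e^{\pi^2/6},
$$

and we always assume this.

Let $\mathbb E_k$ denote expectation conditional on the draws before iteration $k$. The state at each time takes finitely many values, so iteration $0$ can be absorbed into the constants.

Since $\prod_{j\ge0}(1+\eta_j)=\sinh(\pi)/\pi<4$,

$$
\Lambda_k:=\lambda_k\prod_{j\ge k}(1+\eta_j)\ \text{ is nonincreasing, and }\ \lambda_k\le\Lambda_k\le4\lambda_k.\tag{3.1}
$$

Fix $\beta'\in(\beta,\frac12)$ with $(1+\beta')R\le w$. We call iteration $k\ge1$ *unstable* if $\lambda_k\ell_k>\beta'$. Let $I_k$ be the indicator of this event, and let $q_k=\mathbb E_kI_k$. For $u\in U^*$, define

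$$
\begin{aligned}
a_k(u)&=\beta\|t^k-u\|^2+(1-\beta)\|s^k-u\|^2,& r_k&=\|y^k-s^k\|+\|y^k-t^k\|,\\
\Phi_k(u)&=\beta\|t^k-u\|^2+\tfrac{1-\beta}{P_1}\|s^k-u\|^2,&\Psi_k&=\min_{u\in U^*}\Phi_k(u).
\end{aligned}
$$

The function $\Phi_k$ is the Lyapunov function of [1, 4]. We will bound $\Psi_k^*:=\sup_{j\ge k}\Psi_j$, which dominates $\beta d(t^k)^2$ and $\beta d(s^k)^2$. Finally, let $\underline\lambda=\inf_{k\ge1}\lambda_k$.

### 3.2 Convergence Analysis

We first collect estimates that hold on every sample path. Unstable iterations may occur arbitrarily late, but their number is bounded.

**Lemma 3.1.** *There are constants $J$ and $\lambda_*>0$ such that the following hold for all $k\ge1$.*

**(i)** *$\ell_k\le C\lambda_k^{-\alpha/2}$, $\ \|t^{k+1}-s^k\|\le Cr_k$, and*
$$\|\widehat F_k-F(y^k)\|+\|\widehat F_k-F(t^{k+1})\|\le C\lambda_k^{-\alpha/2}r_k.$$

**(ii)** *$\lambda_k\ge c(1+\max_{j\le k}H(s^j))^{-2}$. Moreover, for each $B>0$ there is $c_B>0$ such that $\lambda_j\ge c_B\lambda_k$ whenever $s^k,\dots,s^j$ all lie within distance $B$ of $s^k$. In particular, $\lambda_{k+1}\ge c\lambda_k$.*

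**(iii)** *$r_k\le C\sqrt{\lambda_k}$.*

**(iv)** *At most $J$ iterations are unstable, and no iteration with $\lambda_k\le\lambda_*$ is unstable. The safeguard is triggered only at unstable iterations.*

*Proof.* **(i)** The algorithm ensures $\|t^k-s^k\|\le w$, $\lambda_k\le\bar\lambda$, and $H(s^k)\le\lambda_k^{-1/2}$. By nonexpansiveness of $P_U$,

$$
\|y^k-s^k\|\le\beta\|t^k-s^k\|+\sqrt{\lambda_k}\le R,\qquad\|t^{k+1}-s^k\|\le(1+\lambda_k\ell_k)\|y^k-s^k\|.\tag{3.2}
$$

Now (2.1) gives the bound on $\ell_k$, and hence

$$
\lambda_k\ell_k\le C\sqrt{\lambda_k}\le C.\tag{3.3}
$$

The other two bounds follow from (3.2) and from (2.1) with $v=s^k$.

**(ii)** At iteration $i\ge1$, the three stepsize candidates are at least $\lambda_i$, $c(1+H(s^i))^{-2}$, and $(1+H(s^{i+1}))^{-2}$, respectively. Induction gives the first claim. It also gives the second, because $1+H(s^i)\le CC_B\lambda_k^{-1/2}$ when $\|s^i-s^k\|\le B$. For the last claim, note that $\|s^{k+1}-s^k\|\le C$.

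**(iii)** By (3.2), it suffices to bound $g_k=\|t^k-s^k\|/\sqrt{\lambda_k}$. If the snapshot is refreshed, then $g_{k+1}=0$. Otherwise $s^{k+1}=s^k$, so the third candidate is at least $\lambda_k$, and there are two cases.

- If $\lambda_k\ell_k\le\beta$, then $\lambda_{k+1}\ge\lambda_k$ and $g_{k+1}\le(1+\beta)(\beta g_k+1)\le\frac34g_k+\frac32$.
- If $\lambda_k\ell_k>\beta$, then (3.3) and (ii) give $\lambda_{k+1}\ge c$, so $g_{k+1}\le C$.

Thus $(g_k)$ is bounded by a constant.

**(iv)** The threshold $\lambda_*$ exists by (3.3). An unstable iteration has $\Lambda_k>\lambda_*$ and $\Lambda_{k+1}\le(\beta/\beta')\Lambda_k$, so (3.1) bounds the number of such iterations. At all other iterations, (3.2) gives $\|t^{k+1}-s^k\|\le(1+\beta')R\le w$. ∎

We measure the progress of one iteration by

$$
D_k=2\mu\lambda_kd(y^k)^p+\tfrac14\|y^k-s^k\|^2+\beta\|y^k-t^k\|^2,\qquad\delta_k=\min\{1,\lambda_k\Psi_k^{p/2-1}\},
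$$

with $\delta_k=1$ if $\Psi_k=0$. Set $S_k=\sum_{j=1}^{k-1}\delta_j$ and $e_k=\widehat F_k-F(y^k)$, so that $\mathbb E_ke_k=0$.

**Lemma 3.2.** *Let $k\ge1$ and $u\in U^*$.*

**(i)** $\|t^{k+1}-u\|^2\le a_k(u)-D_k-2\lambda_k\langle e_k,y^k-u\rangle+Cr_k^2I_k$.

**(ii)** *$r_k+\|y^k-u\|\le C\sqrt{a_k(u)}$, $\ D_k\ge cr_k^2$, and $D_k\ge c\delta_k\Psi_k$.*

**(iii)** *$\mathbb E_k\Phi_{k+1}(u)\le\Phi_k(u)-D_k+Cq_kr_k\sqrt{\Phi_k(u)}$. The same holds with $\Psi$ in place of $\Phi(u)$.*

*Proof.* **(i)** We follow the extragradient computation of [1, 4]. The projection inequalities for $t^{k+1}$ and $y^k$ give

$$
\begin{aligned}
\|t^{k+1}-u\|^2\le{}&\|\bar t^k-u\|^2-\|\bar t^k-y^k\|^2-2\lambda_k\langle\widehat F_k,y^k-u\rangle\\
&-\|t^{k+1}-y^k\|^2+2\lambda_k\langle\widehat F_k-F(s^k),y^k-t^{k+1}\rangle.
\end{aligned}
$$

The second line is at most $\lambda_k^2\ell_k^2\|y^k-s^k\|^2$. The first two terms on the right sum to $a_k(u)-\beta\|y^k-t^k\|^2-(1-\beta)\|y^k-s^k\|^2$. Now use (1.3), the inequality $1-\beta-\beta'^2\ge\frac14$, and (3.3).

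**(ii)** If $\|s^k-u\|\ge1$, the first bound holds because $r_k\le C$. Otherwise, $u=P_U(u-\lambda_kF(u))$ and (2.1) give

$$
\|y^k-u\|\le\|\bar t^k-u\|+\lambda_k\|F(s^k)-F(u)\|\le C\sqrt{a_k(u)},
$$

which implies it. The second bound is immediate. For the third, note that $\sqrt{\Psi_k}\le C(r_k+d(y^k))$. Hence $r_k^2\ge c\Psi_k$ or $d(y^k)^2\ge c\Psi_k$, and either case suffices.

**(iii)** For any function $f$, let $W_k=\beta f(t^k)+\frac{1-\beta}{P_1}f(s^k)$. If the safeguard is not triggered, the average of $W_{k+1}$ over $\zeta_k$ equals

$$
W_k+f(t^{k+1})-\beta f(t^k)-(1-\beta)f(s^k).\tag{3.4}
$$

If it is triggered, we must add $(1-\beta)(P_1^{-1}-1)(f(t^{k+1})-f(s^k))$. For $f=\|\cdot-u\|^2$, this extra term is at most $CI_kr_k\sqrt{\Phi_k(u)}$, by Lemma 3.1 and (ii). Insert (i) and average over $\xi_k$. For $\Psi$, take $u$ to be the minimizer of $\Phi_k$. ∎

The term containing $q_k$ can make $\mathbb E\Psi_k$ grow. We absorb it by passing to a small power and halving the potential at each unstable iteration. Let $J_k=\sum_{j=1}^{k-1}I_j\le J$, fix $u^*\in U^*$, and set

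$$
Z=\sup_{k\ge1}\sqrt{1+\Phi_k(u^*)}+\sum_{k\ge1}\lambda_k\mathbf 1_{\{\Psi_k>1\}}.
$$

**Lemma 3.3.** **(i)** *For some $\gamma\in(0,1)$, the process $V_k=2^{-J_k}\Psi_k^\gamma$ satisfies $\mathbb E_kV_{k+1}\le(1-c\delta_k)V_k$ for $k\ge1$.*

**(ii)** *$\mathbb P(Z>x)\le Ce^{-cx}$ for all $x>0$.*

**(iii)** *For all $k\ge1$ and $\varepsilon,x>0$,*

$$
\mathbb E\Psi_k^*\le\varepsilon+C\,\mathbb P(\Psi_k^*>\varepsilon)^{1/2},\tag{3.5}
$$
$$
\mathbb E\Psi_k^*\le Ce^{-cx}+C\,\mathbb P(S_k<x)^{1/2}.\tag{3.6}
$$

*Proof.* **(i)** If $\Psi_k=0$, then $\Psi_{k+1}=0$ by Lemma 3.2(iii). Otherwise, $X=\Psi_{k+1}/\Psi_k$ satisfies $\mathbb E_kX\le1-c\delta_k+Cq_k$. Since $X^\gamma\le1-\gamma+\gamma X$,

$$
\mathbb E_k[2^{-I_k}X^\gamma]\le1-c\gamma\delta_k+\Big(C\gamma-\frac{1-\gamma}2\Big)q_k.
$$

Choose $\gamma$ so small that the last coefficient is nonpositive.

**(ii)** Let $X_k=\sqrt{1+\Phi_k(u^*)}+\sqrt{1+\Psi_k}$ and $\Delta_k=X_{k+1}-X_k$. Since $X_k$ is a Lipschitz function of $(t^k,s^k)$, we have $|\Delta_k|\le Cr_k\le C$. By concavity of the square root and Lemma 3.2,

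$$
\mathbb E_k\Delta_k\le Cq_k-\frac{D_k}{2\sqrt{1+\Psi_k}}\le Cq_k-cr_k^2-c\lambda_k\mathbf 1_{\{\Psi_k>1\}}.
$$

For $\Psi_k\le1$, the last step uses $D_k\ge cr_k^2$. For $\Psi_k>1$, it uses $\delta_k\sqrt{\Psi_k}\ge c\lambda_k\ge cr_k^2$, which follows from $p\ge1$ and Lemma 3.1(iii).

For small $\theta>0$ we have $\frac12\le e^{\theta\Delta_k}\le1+\theta\Delta_k+C\theta^2r_k^2$. After decreasing $\theta$ if necessary,

$$
\mathbb E_k[2^{-I_k}e^{\theta\Delta_k}]\le\mathbb E_ke^{\theta\Delta_k}-\tfrac14q_k\le1-c\theta\lambda_k\mathbf 1_{\{\Psi_k>1\}}.
$$

So $2^{-J_k}\exp\big(\theta X_k+c\theta\sum_{1\le j<k}\lambda_j\mathbf 1_{\{\Psi_j>1\}}\big)$ is a supermartingale. Ville's inequality and $J_k\le J$ give the claim.

**(iii)** Since $\Psi_k^*\le Z^2$ and $\mathbb EZ^4<\infty$, the Cauchy–Schwarz inequality gives (3.5). By (i), $V_ke^{c_1S_k}$ is a supermartingale for some $c_1>0$. Hence $Y=\sup_j\Psi_je^{c_1S_j}$ satisfies $\mathbb P(Y>y)\le Cy^{-\gamma}$, and $\Psi_k^*\le Ye^{-c_1S_k}$. Taking $\varepsilon=e^{-c_1x/2}$ in (3.5) gives (3.6). ∎

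Since $\|s^k-u^*\|\le CZ$, Lemma 3.1(ii) and (2.2) yield

$$
\underline\lambda\ge ce^{-CZ},\qquad\text{and}\qquad\underline\lambda\ge cZ^{-2/(1-\alpha)}\ \text{ if }\alpha<1.\tag{3.7}
$$

For $p>1$, much stronger bounds hold.

**Lemma 3.4.** *Let $p>1$. On every sample path:*

**(i)** *$\Psi_k\le C$ for all $k$.*

**(ii)** *If $U^*$ is bounded, or if $p\le2$ and $\alpha<1$, then $\underline\lambda\ge c$.*

*Proof.* **(i)** Suppose $t^{k+1}\notin U^*$, and let $n=(t^{k+1}-P_{U^*}(t^{k+1}))/d(t^{k+1})$. This unit vector is a subgradient of the convex function $d$ at $t^{k+1}$. The projection inequality gives $\langle\bar t^k-t^{k+1},n\rangle\ge\lambda_k\langle\widehat F_k,n\rangle$. By (1.3) and Lemma 3.1(i),(iii),

$$
d(t^{k+1})+\lambda_k\Big(\mu\,d(t^{k+1})^{p-1}-C\lambda_k^{(1-\alpha)/2}\Big)\le d(\bar t^k)\le\max\{d(t^k),d(s^k)\}.\tag{3.8}
$$

Thus $d(t^{k+1})\le\max\{d(t^k),d(s^k),C\}$. Induction and $\|t^k-s^k\|\le w$ give the claim.

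**(ii)** If $U^*$ is bounded, apply (i) and Lemma 3.1(ii).

Now let $p\le2$ and $\alpha<1$. Define

$$
M_k(u)=\max\{\|t^k-u\|,\|s^k-u\|\},\qquad m_k=\min_{u\in U^*}M_k(u),
$$

so that $c\Psi_k\le m_k^2\le C\Psi_k$. By (i), $\delta_k\ge c\lambda_k$. The geometric mean of the two lower bounds on $D_k$ then gives $D_k\ge c\sqrt{\lambda_k}\,r_km_k$. If $M_k(u)\le2m_k$, we also have

$$
2\lambda_k|\langle e_k,y^k-u\rangle|\le C\lambda_k^{1-\alpha/2}r_km_k.
$$

Since $\alpha<1$, Lemma 3.2(i) provides a constant $\lambda'\in(0,\lambda_*]$ such that

$$
\lambda_k\le\lambda'\ \text{ and }\ M_k(u)\le2m_k\quad\Longrightarrow\quad M_{k+1}(u)\le M_k(u).\tag{3.9}
$$

Let $\tau\ge1$ be the first index with $\lambda_\tau\le\lambda'/4$. If there is none, we are done. Otherwise $\lambda_\tau\ge c$ by Lemma 3.1(ii), and $\lambda_k\le\lambda'$ for all $k\ge\tau$.

We now track a center $u\in U^*$, starting from a minimizer of $M_\tau$. Whenever $M_k(u)>2m_k$, we replace $u$ by a minimizer of $M_k$. Each replacement at least halves the radius $M_k(u)$, and by (3.9) the radius never increases. After $j$ replacements the radius is therefore at most $2^{-j}m_\tau$, and the next replacement moves the center by at most $2^{1-j}m_\tau$.

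It follows that $\|s^k-s^\tau\|\le6m_\tau\le C$ for all $k\ge\tau$. Lemma 3.1(ii) now gives $\lambda_k\ge c\lambda_\tau\ge c$. ∎

When $\alpha=1$, the noise and $D_k$ have the same order in $\lambda_k$, and the argument for (3.9) breaks down. We use high moments instead. Let $\varphi:[0,\infty)\to[1,\infty)$ be differentiable, increasing, and convex, with $\log\varphi$ concave. Set

$$
\Phi_k^\varphi(u)=\beta\varphi(\|t^k-u\|^2)+\tfrac{1-\beta}{P_1}\varphi(\|s^k-u\|^2).
$$

**Lemma 3.5.** *There are $c_0,c>0$, independent of $\varphi$, with the following property. Let $k\ge1$, $u\in U^*$, $a=a_k(u)$, and $b=\varphi'(a)/\varphi(a)$. If $\lambda_k\le\lambda_*$ and $ab\le c_0/\lambda_k$, then*

$$
\mathbb E_k\Phi_{k+1}^\varphi(u)\le\big(1-c\min\{1,bD_k\}\big)\Phi_k^\varphi(u).
$$

*Proof.* Here $I_k=0$ for every value of $\xi_k$. The variable $X=-2\lambda_k\langle e_k,y^k-u\rangle$ has conditional mean zero. By Lemmas 3.1(i) and 3.2(ii), $X^2\le C\lambda_kr_k^2a\le C\lambda_kaD_k$. Concavity of $\log\varphi$, Lemma 3.2(i), and Hoeffding's lemma give

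$$
\mathbb E_k\varphi(\|t^{k+1}-u\|^2)\le\varphi(a)\,\mathbb E_ke^{b(X-D_k)}\le\varphi(a)\,e^{-bD_k+Cb^2\lambda_kaD_k}\le\varphi(a)\,e^{-bD_k/2},
$$

provided $c_0$ is small.

Let $\bar\varphi=\beta\varphi(\|t^k-u\|^2)+(1-\beta)\varphi(\|s^k-u\|^2)$. Then $\bar\varphi\ge\varphi(a)$ by convexity, and $\bar\varphi\ge P_1\Phi_k^\varphi(u)$. By (3.4), the expected decrease of $\Phi^\varphi_k(u)$ is at least $(1-e^{-bD_k/2})\bar\varphi$, which proves the claim. ∎

**Lemma 3.6.** *If $p>1$, then $\mathbb P(\underline\lambda<h)\le Ce^{-c/h}$ for all $h>0$.*

*Proof.* It suffices to treat small $h$. Let $\tau\ge1$ be the first index with $\lambda_\tau\le h$, and condition on the history up to a finite $\tau$. Then $\lambda_\tau\ge ch$, and $\lambda_k\le4h\le\lambda_*$ for $k\ge\tau$. By Lemma 3.4(i), some $u\in U^*$ has $1+M_\tau(u)^2\le C_1$, where $C_1$ is a constant.

Take $\varphi(a)=(1+a)^n$ with $n=c_0/(4h)\ge1$. By Lemma 3.5, $(\Phi_k^\varphi(u))_{k\ge\tau}$ is a supermartingale, and its initial value is at most $C_1^n/P_1$. By Ville's inequality, with probability at least $1-2e^{-n}$ we have $1+\|s^k-u\|^2\le eC_1$ for all $k\ge\tau$. On this event, Lemma 3.1(ii) gives $\underline\lambda\ge ch$. Rescaling $h$ finishes the proof. ∎

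**Theorem 3.7.** *Under Assumptions 1–3, Algorithm 1 satisfies the following for all $k\ge1$.*

**(i)** *If $p=1$, then $\mathbb E\Psi_k^*\le C\exp(-ck^{(1-\alpha)/(3-\alpha)})$ for $\alpha<1$, and $\mathbb E\Psi_k^*\le Ck^{-c}$ for $\alpha=1$.*

**(ii)** *If $1<p\le2$, and either $(p,\alpha)\ne(2,1)$ or $U^*$ is bounded, then $\mathbb E\Psi_k^*\le Ce^{-ck}$.*

**(iii)** *If $p=2$ and $\alpha=1$, then $\mathbb E\Psi_k^*\le Ce^{-c\sqrt k}$.*

**(iv)** *If $p>2$, then $\mathbb P(\Psi_k^*>xk^{-2/(p-2)})\le Cx^{-c}$ for all $x\ge1$, and $\mathbb E\Psi_k^*\le Ck^{-c}$.*

*Proof.* We may assume that $k$ is large.

**(i)** Since $\delta_j\ge c\lambda_j$ when $\Psi_j\le1$, we have $S_k\ge c((k-1)\underline\lambda-Z)$. Take $x=c'k^{(1-\alpha)/(3-\alpha)}$ if $\alpha<1$, and $x=c'\log k$ if $\alpha=1$. For small $c'$, (3.7) shows that $Z\le x$ implies $S_k\ge x$. Now apply (3.6) and Lemma 3.3(ii).

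**(ii)** By Lemma 3.4(i), $\delta_j\ge c\lambda_j$ for all $j\ge1$. If $\alpha<1$ or $U^*$ is bounded, Lemma 3.4(ii) gives $S_k\ge ck$, and (3.6) applies.

It remains to treat $\alpha=1$ and $1<p<2$. Put $\nu=1-p/2$, so that $\delta_j=\min\{1,\lambda_j\Psi_j^{-\nu}\}$. For $h$ a power of two, let

$$
\mathcal I_h=\{j\ge1:h/2<\Lambda_j\le h\},\qquad n_h=\#\{j\in\mathcal I_h:\Psi_j^\nu>h\}.
$$

By (3.1), the sets $\mathcal I_h$ are consecutive intervals between stopping times, and $h/8\le\lambda_j\le h$ on $\mathcal I_h$. To bound $n_h$, take

$$
\varphi(a)=\exp\big(\theta(a+a_0)^\nu/h\big),\qquad a_0^\nu=\frac h{\theta\nu},\qquad\Theta_j=\min_{u\in U^*}\Phi_j^\varphi(u),
$$

where $\theta>0$ is fixed below. The choice of $a_0$ makes $\varphi$ convex, and $\log\varphi$ is concave.

Let $u$ attain $\Theta_j$, and let $a,b$ be as in Lemma 3.5. We have $\beta\varphi(M_j(u)^2)\le\Theta_j\le\varphi(m_j^2)/P_1$. Taking logarithms gives

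$$
(a+a_0)^\nu\le C(\Psi_j^\nu+h/\theta),\tag{3.10}
$$

with $C$ independent of $\theta$ and $h$. Hence $ab\le\theta(a+a_0)^\nu/h\le C\theta/h+C$. Fix a small $\theta$ and a small power of two $h_0\le\lambda_*$ such that $ab\le c_0/h$ whenever $h\le h_0$.

Let $h\le h_0$ and $j\in\mathcal I_h$. If $\Psi_j^\nu>h$, then (3.10) gives $b\ge c\Psi_j^{\nu-1}/h$, while $D_j\ge c\delta_j\Psi_j\ge ch\Psi_j^{1-\nu}$. So $bD_j\ge c$ in this case. Lemma 3.5 therefore yields

$$
\mathbb E_j\Theta_{j+1}\le\big(1-c\,\mathbf 1_{\{\Psi_j^\nu>h\}}\big)\Theta_j,\qquad j\in\mathcal I_h.
$$

Also $1\le\Theta_j\le e^{C/h}$. By optional stopping, the expectation of $e^{cn_h}$, conditional on the history at the start of $\mathcal I_h$, is at most $e^{C/h}$.

Let $n$ be the sum of $n_h$ over $A/k\le h\le h_0$. Successive conditioning gives $\mathbb Ee^{cn}\le e^{2Ck/A}$. For a large constant $A$, Markov's inequality gives $\mathbb P(n>k/2)\le e^{-ck/4}$. By Lemma 3.6, also $\mathbb P(\underline\lambda<A/k)\le Ce^{-ck}$.

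Outside these two events, all but $k/2$ indices $j\ge1$ satisfy either $\Lambda_j>h_0$, or $j\in\mathcal I_h$ with $\Psi_j^\nu\le h$. In both cases $\delta_j\ge c$. Thus $S_k\ge ck$, and (3.6) applies.

**(iii)** We have $S_k\ge ck\underline\lambda$, so Lemma 3.6 gives $\mathbb P(S_k<\sqrt k)\le Ce^{-c\sqrt k}$. Apply (3.6).

**(iv)** Let $\varepsilon\le1$. Sum Lemma 3.3(i) from the first index at which $\varepsilon<\Psi_j\le2\varepsilon$. This shows that the sum of $\delta_jV_j$ over all such indices has expectation at most $C\varepsilon^\gamma$. At these indices, $V_j\ge2^{-J}\varepsilon^\gamma$ and $\delta_j\ge c\lambda_j\varepsilon^{p/2-1}$. Summing over dyadic ranges, and using $\mathbb EZ<\infty$ for the range $\Psi_j>1$, we get

$$
\mathbb E\sum_{j\ge1}\lambda_j\mathbf 1_{\{\Psi_j>\varepsilon\}}\le C\varepsilon^{1-p/2}.
$$

If $\underline\lambda\ge1/x$ and $\Psi_1,\dots,\Psi_k>\varepsilon$, this sum is at least $k/x$. Once some $\Psi_j\le\varepsilon$, Ville's inequality for $V$ bounds the probability of later exceeding $x\varepsilon$ by $2^Jx^{-\gamma}$. Hence

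$$
\mathbb P(\Psi_k^*>x\varepsilon)\le\mathbb P(\underline\lambda<1/x)+Cx\varepsilon^{1-p/2}/k+Cx^{-\gamma}.
$$

The first term is at most $Cx^{-c}$, by (3.7) and Lemma 3.3(ii).

Choose $\varepsilon=(x^2/k)^{2/(p-2)}$. If $\varepsilon\le1$, the right side is at most $Cx^{-c}$. If $\varepsilon>1$, the left side is at most $\mathbb P(Z^2>x)\le Cx^{-c}$. Renaming $x^{1+4/(p-2)}$ as $x$ gives the tail bound. The bound in expectation follows from (3.5) with $\varepsilon=k^{-1/(p-2)}$. ∎

**Remark 3.8.** Part (ii) goes beyond [4] even for linear problems. Take $U=[-\rho,\rho]$ with $\rho$ small, $F_1=0$, $F_2(v)=4v/\lambda_0$, and $t^0=\rho$. While $\xi_k=\zeta_k=1$, the iterate alternates between $\pm\rho$ and the stepsize increases. The first draw of $F_2$ then divides the stepsize by at least $4/\beta$. This happens at any given time with positive probability, so the tail conditions of [4] fail.

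### 3.3 A Modified Stepsize

The proofs above locate the two obstacles to a linear rate for $p\le2$. The exponent $2$ in the third candidate is critical when $\alpha=1$. When $p=1$, the drift in (3.8) need not dominate the noise far from $U^*$. One change removes both.

**Theorem 3.9.** *Replace the third candidate in Step 4 by*

$$
\min\Big\{H(s^{k+1})^{-2},\ \big(H(s^{k+1})+\|s^{k+1}-s^0\|\big)^{-3}\Big\}.
$$

*Under Assumptions 1–3, $\mathbb E\Psi_k^*\le Ce^{-ck}$ for all $1\le p\le2$ and $\alpha\in(0,1]$.*

*Proof.* Now $H(s^k)+\|s^k-s^0\|\le\lambda_k^{-1/3}$ for $k\ge1$. So Lemma 3.1(i) holds with $\lambda_k^{-1/3}$ in place of $\lambda_k^{-\alpha/2}$. The new candidate depends only on the snapshot, and by (2.1) it is at least $c_B\lambda_k$ at points within distance $B$ of $s^k$. Hence the rest of Lemma 3.1 remains valid, except for the first claim of (ii), which we do not need. Lemmas 3.2 and 3.3 follow as before.

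The error term in (3.8) becomes $C\lambda_k^{1/6}$. If $d(t^{k+1})$ exceeds a large constant, then $\|s^k-s^0\|$ is large, so $C\lambda_k^{1/6}\le\mu\le\mu\,d(t^{k+1})^{p-1}$. Thus $\Psi_k\le C$ on every path, also for $p=1$.

Since $1/3<1/2$, the proof of Lemma 3.4(ii) gives $\underline\lambda\ge c$. Then $S_k\ge c(k-1)$, and (3.6) concludes the proof. ∎

## 4 Matching Lower Bounds

We return to Algorithm 1 and fix arbitrary admissible parameters. Notation introduced within each example is local to it.

To *force* iteration $k$ with index $i$ means to require $\xi_k=i$ and $\zeta_k=1$. This has conditional probability $P_1/N$. Set

$$
\kappa=\frac\beta{4\lambda_0},\qquad\lambda_k^\circ=\lambda_0\prod_{j<k}(1+\eta_j)\in[\lambda_0,4\lambda_0].
$$

Then $\lambda_k=\lambda_k^\circ$ as long as all earlier iterations satisfy

$$
\ell_j\le\kappa,\qquad H(s^{j+1})\le(4\lambda_0)^{-1/2}.\tag{4.1}
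$$

The linear entries of Table 1 cannot be improved. Take $U=[0,2w]$, $t^0=2w$, and all $F_i$ equal to the same small positive constant. This instance is $p$-quasi-sharp for every $p\ge1$. With probability $(1-P_1)^k$ the snapshot has not moved by time $k$, and then $d(t^k)\ge w$.

### 4.1 The Case $p=1$

An unlikely sequence of samples carries the iterate far out along a line where $H$ is small. The way back crosses a region where $H$ is large.

**Theorem 4.1.** **(i)** *For each $\alpha\in(0,1)$, there is an instance with $p=1$, $N=4$, and a unique solution such that $\mathbb E\,d(t^k)^2\ge\exp(-Ck^{(1-\alpha)/(3-\alpha)})$ for all large $k$.*

**(ii)** *For $\alpha=1$ and each $a>0$, there is such an instance with $\mathbb E\,d(t^k)^2\ge k^{-a}$ for all large $k$.*

*Proof.* *The instance.* Let $\sigma=\kappa/4$ and $A=2/\lambda_0$. Let $\rho\le\min\{\frac14,2\sigma/A\}$ be small, depending only on $\lambda_0$ and $\beta$. Write

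$$
u=(x_1,x_2,v,z)\in U=\mathbb R_+^2\times[0,\rho]\times[0,1],\qquad\vartheta=x_1-x_2.
$$

Define $\psi(x_1)=\frac\rho2\min\{1,2x_1-1\}$, $\chi(\vartheta)=\min\{1,(2-\vartheta)_+\}$, and

$$
G(\vartheta)=\rho\,(1+(\vartheta-3)_+)^{1/(1-\alpha)}\ \text{ if }\alpha<1,\qquad G(\vartheta)=\rho\,e^{M(\vartheta-3)_+}\ \text{ if }\alpha=1,
$$

where $M>0$ is chosen at the end. With $(\epsilon_1,\dots,\epsilon_4)=(1,-1,0,0)$, let

$$
F_i(u)=\Big(\sigma\rho+2\sigma\epsilon_iv\chi(\vartheta),\ \ 2\sigma\rho+3\sigma\epsilon_iv\chi(\vartheta),\ \ 4A\,\mathbf 1_{\{i=4\}}(v-\psi(x_1)),\ \ G(\vartheta)\Big).
$$

The first three entries are Lipschitz on $U$, and $G'$ is bounded by a multiple of $G^\alpha$. Hence every $F_i$, and also $F$, satisfies (1.2). Moreover,

$$
\langle F(u),u\rangle=\sigma\rho(x_1+2x_2)+Av(v-\psi(x_1))+G(\vartheta)z.
$$

For $x_1\le\frac14$, the middle term is at least $A\rho v/4$. For $x_1>\frac14$, it is at least $-A\rho^2/16\ge-\sigma\rho x_1/2$, and $v\le x_1$. So $\langle F(u),u\rangle\ge\mu\|u\|$ for some $\mu>0$, and $U^*=\{0\}$.

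On $\{\vartheta\le3\}$ we have $H=\mathcal O(\rho)$, so the second condition in (4.1) holds there. Note also that $\lambda_k\sigma\rho\le1$. The constants below do not depend on $M$.

*The way out.* Start at $(2,2,\rho,0)$. Suppose $t^k=s^k=(x,x,v,0)$ with $x\ge2$, $v\in\{0,\rho\}$, and $\lambda_k=\lambda_k^\circ$. Since $\lambda_kA\ge2$,

$$
y^k=(x-\lambda_k\sigma\rho,\ x-2\lambda_k\sigma\rho,\ \rho-v,\ 0).
$$

For one $i\in\{1,2\}$, we have $F_i(y^k)-F_i(s^k)=-\sigma\rho(2,3,0,0)$. Force this index. Then $\ell_k\le\sqrt{13}\,\sigma\le\kappa$, and

$$
t^{k+1}=s^{k+1}=(x+\lambda_k\sigma\rho,\ x+\lambda_k\sigma\rho,\ \rho-v,\ 0).
$$

After $n$ such iterations, with $n$ large, we have $x_1=x_2=X\ge cn$.

Next, force index $3$ until $\vartheta\ge2$. Each of these iterations has $\ell_k=0$ and increases $\vartheta$ by $\lambda_k^\circ\sigma\rho$. So at most $C$ of them are needed.

*The way back.* We impose no further conditions on the draws. The points $t^k$ and $s^k$ now satisfy $(x_1,x_2)=(X-\vartheta,X-2\vartheta)$ with $\vartheta\ge2$, where $\chi$ vanishes. As long as $\vartheta(t^k)\le X/3$, they keep this form, and

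$$
\vartheta(t^{k+1})=\beta\vartheta(t^k)+(1-\beta)\vartheta(s^k)+\lambda_k\sigma\rho.
$$

By induction, $\vartheta(s^k)\le\vartheta(t^k)$. Hence $\vartheta(t^k)$ grows by at most $\lambda_k\sigma\rho$ per iteration.

When $\vartheta(t^k)\ge X/4$, we have $\vartheta(s^k)\ge X/4-2w$, and so $\lambda_k\le G(X/4-2w)^{-2}$. Crossing $[X/4+1,X/3]$ therefore takes at least $cn\,G(cn)^2$ iterations. Until then $\|t^k\|\ge1$. We conclude that

$$
\mathbb E\|t^k\|^2\ge(P_1/4)^{n+C}\qquad\text{for all }k\le cn\,G(cn)^2.
$$

For $\alpha<1$, take $n=\lceil Ck^{(1-\alpha)/(3-\alpha)}\rceil$. For $\alpha=1$, take $n=\lceil(\log k)/(cM)\rceil$, which gives the lower bound $k^{-C/M}$ for large $k$, and choose $M\ge C/a$. ∎

The same proof with $G(\vartheta)=\rho(1+(\vartheta-3)_+)$ gives the lower bound $\exp(-Ck^{1/3})$. So for $p=1$, linear convergence in expectation fails even for Lipschitz components.

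### 4.2 The Case $p=2$ and $\alpha=1$

Here the noise moves the iterate parallel to an unbounded solution set.

**Theorem 4.2.** *There is an instance with $p=2$, $\alpha=1$, and $N=5$ such that $\mathbb E\,d(t^k)^2\ge e^{-C\sqrt k}$ for all large $k$.*

*Proof.* *The instance.* Let $\mathbb D\subset\mathbb R^2$ be the closed unit disc, $Q$ the rotation by $\pi/2$, and $b_1,\dots,b_4$ the vectors $(\pm1,0)$, $(0,\pm1)$. Put $c_1=\min\{\lambda_0,\beta,1/121\}$ and $\mu=c_1/2$. For $u=(x,v,z)\in U=\mathbb R_+\times\mathbb D\times[0,1]$, define

$$
F_i(u)=(e^x\langle b_i,v\rangle,\ 0,\ e^x)\quad(i\le4),\qquad F_5(u)=(0,\ 5(e^xQv+\mu v),\ e^x).
$$

Then $F(u)=(0,e^xQv+\mu v,e^x)$. Each of these operators has norm at least $e^x$ and Jacobian of norm $\mathcal O(e^x)$, so (1.2) holds with $\alpha=1$. Also $e^x\le H(u)\le11e^x$.

For $u^*=(x^*,0,0)$, we have $\langle F(u),u-u^*\rangle=\mu\|v\|^2+e^xz$. Thus $U^*=\mathbb R_+\times\{0\}\times\{0\}$, and (1.3) holds with $p=2$. Below, subscripts $x$ and $v$ denote blocks of coordinates.

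*Driving the stepsize down.* Start with $x=z=0$ and $\|v\|=1$. Suppose $t^k=s^k=(x,v,0)$ with $\|v\|=1$ and $\lambda_k\ge c_1e^{-2x}$. Then

$$
\|(1-\lambda_k\mu)v-\lambda_ke^xQv\|^2=(1-\lambda_k\mu)^2+\lambda_k^2e^{2x}\in[1,C].
$$

So $y_x^k=x$, $\|y_v^k\|=1$, and $\|y_v^k-v\|\ge|\langle y_v^k,Qv\rangle|\ge c\lambda_ke^x$.

Force an index $i\le4$ with $\langle b_i,y_v^k-v\rangle\le-\|y_v^k-v\|/\sqrt2$. Then $t^{k+1}=s^{k+1}=(x',y_v^k,0)$, where

$$
x'-x\ge c\lambda_k^2e^{2x}\ge ce^{-2x}.
$$

Since $\ell_k\le e^x$, we get $\lambda_{k+1}\ge c_1e^{-2x'}$, so the step can be repeated. Each repetition increases $e^{2x}$ by at least a constant. After $n$ forced iterations, $\lambda_n\le C/n$. By (3.1), $\lambda_k\le h:=C/n$ for all $k\ge n$.

*Slow convergence afterwards.* Let $n$ be large and $k\ge n$, with arbitrary draws. We have $\lambda_ke^{s_x^k}\le\sqrt h$, and $r_k\le C\sqrt h$ by Lemma 3.1(iii). We claim that

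$$
\|t_v^k-s_v^k\|\le5\sqrt h\,\|s_v^k\|.\tag{4.2}
$$

This holds at $k=n$ and after each refresh. If it holds at $k$, then $\|y_v^k-s_v^k\|\le(5\beta+2)\sqrt h\,\|s_v^k\|$, and

$$
\lambda_k\|(\widehat F_k-F(s^k))_v\|\le C\sqrt h\,\big(\|y_v^k-s_v^k\|+r_k\|s_v^k\|\big)\le Ch\|s_v^k\|.\tag{4.3}
$$

Thus $\|t_v^{k+1}-s_v^k\|\le(\frac92\sqrt h+Ch)\|s_v^k\|$, which proves (4.2) for small $h$.

Let $\omega_k=\min\{\|t_v^k\|,\|s_v^k\|\}^2$. By (4.2) and $\langle s_v^k,Qs_v^k\rangle=0$,

$$
\|\bar t_v^k\|^2\ge(1-Ch)\omega_k,\qquad\lambda_k\langle F(s^k)_v,\bar t_v^k\rangle\le Ch\,\omega_k.
$$

Together with (4.3), this gives $\|(\bar t^k-\lambda_k\widehat F_k)_v\|^2\ge(1-Ch)\omega_k$. Projection onto $\mathbb D$ only truncates the norm at $1$, so $\omega_{k+1}\ge(1-Ch)\omega_k$. Since $\omega_n=1$,

$$
\mathbb E\,d(t^k)^2\ge(P_1/5)^n(1-C/n)^k,\qquad k\ge n.
$$

Take $n=\lceil\sqrt k\,\rceil$. ∎

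### 4.3 The Case $p>2$

The values $\lambda_k^\circ$ are separated by gaps of order $k^{-2}$. A Lipschitz operator can therefore read the iteration number from the point $y^k$ and insert a small error at a chosen time. This error then grows geometrically until a stiff component is sampled.

**Theorem 4.3.** *For each $p>2$ and $a>0$, there is a $p$-quasi-sharp instance with two Lipschitz components on a box in $\mathbb R^3$ and a unique solution such that*

$$
\limsup_{k\to\infty}k^a\,\mathbb E\,d(t^k)^2=\infty.
$$

*Proof.* *The instance.* Fix a large $A>2/\lambda_0$. For $u=(x,z,v)\in U=[0,\rho]^2\times[-\rho,\rho]$, let

$$
F_1(u)=\big(x^{p-1},\ z/\lambda_0-g(x),\ -T(x,z)\big),\qquad F_2(u)=\big(x^{p-1},\ z/\lambda_0-g(x),\ 2Av\big).
$$

The Lipschitz functions $g$ and $T$ are constructed below. They satisfy $0\le g(x),T(x,z)\le x^p$ and $T(x,0)=0$, and $g$ is nondecreasing. Choose $\rho\le\min\{\frac14,\frac w3\}$ so small that

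$$
(p-1)\rho^{p-2}\le\kappa/2,\qquad6\rho/\lambda_0\le\kappa/2,\qquad H\le(4\lambda_0)^{-1/2}\text{ on }U,
$$

for all such $g,T$. The safeguard is never triggered, since $\operatorname{diam}U\le w$. Moreover, for some $\mu>0$,

$$
\langle F(u),u\rangle\ge(1-2\rho)x^p+z^2/\lambda_0+Av^2\ge\mu\|u\|^p.
$$

So $U^*=\{0\}$ and (1.3) holds. Start at $(\rho,0,0)$.

*The first coordinate.* Consider the recursion of Algorithm 1 in the coordinate $x$ alone, with stepsizes $\lambda_k^\circ$. This reference process depends only on the variables $\zeta_k$. Note that $8\lambda_0\rho^{p-2}\le\frac12$. By induction, both $s_x^k-y_x^k$ and $s_x^k-t_x^{k+1}$ lie in $[0,8\lambda_0(s_x^k)^{p-1}]$, and

$$
\tfrac12s_x^k\le y_x^k\le s_x^k-\lambda_0(s_x^k)^{p-1}.\tag{4.4}
$$

Hence $(s_x^k)^{2-p}$ grows by at most a constant per iteration. So $y_x^k\ge c_2k^{-1/(p-2)}$ for $k\ge1$ on every path, with a constant $c_2>0$. Each refresh decreases $s_x^k$ by at least $\lambda_0(s_x^k/2)^{p-1}$, so $s_x^k\to0$ almost surely.

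*The functions $g$ and $T$.* Let $b_1=\rho/2$ and $k_0=0$. Given $b_j$, choose an integer $k_j>\max\{2^{j^2},2k_{j-1}\}$ such that the reference process satisfies $\mathbb P(s_x^{k_j}\le b_j/2)\ge\frac12$. Set

$$
x_j=c_2k_j^{-1/(p-2)},\qquad b_{j+1}=\frac{x_j}8,\qquad g_j=\Big(\frac{x_j}4\Big)^p,\qquad\omega_j=\frac{g_j\min\{1,\lambda_0\}}{(k_j+1)^2}.
$$

Then $x_j\le b_j/2$. Let $g=g_j$ on $[x_j/2,2b_j]$, interpolate linearly on the remaining intervals $[x_j/4,x_j/2]$, and put $g(0)=0$. Let

$$
T(x,z)=\sup_j\Big(\min\big\{x-x_j/2,\ \ b_j-x,\ \ \omega_j-|z-\lambda_{k_j}^\circ g_j|\big\}\Big)_+.
$$

Both functions are $1$-Lipschitz and have the stated properties.

*One iteration.* Suppose that $\lambda_k=\lambda_k^\circ$, that $t_z^k=s_z^k=0$, and that the first coordinates agree with the reference process. Then $y_z^k=\lambda_kg(s_x^k)$. Since $g$ is nondecreasing,

$$
(\widehat F_k)_z=(\lambda_k/\lambda_0)\,g(s_x^k)-g(y_x^k)\ge0,
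$$

so $t_z^{k+1}=0$. If $\xi_k=1$, or if $t_v^k=s_v^k=0$, then (4.4) gives

$$
\|F_{\xi_k}(y^k)-F_{\xi_k}(s^k)\|\le\tfrac\kappa2|y_x^k-s_x^k|+6(s_x^k)^p\le\kappa\|y^k-s^k\|.
$$

In these cases (4.1) holds, and the three hypotheses carry over to iteration $k+1$.

Under the same hypotheses, suppose that the $j$th term of $T$ is positive at $y^k$. By (4.4), $s_x^k\in[x_j/2,2b_j]$, so $y_z^k=\lambda_k^\circ g_j$. For $k\ne k_j$ we have $|\lambda_k^\circ-\lambda_{k_j}^\circ|\ge\lambda_0/(k_j+1)^2$, so necessarily $k=k_j$. Conversely, if $k=k_j$ and $s_x^k\le b_j/2$, then $T$ equals $\omega_j$ at $y^k$.

*The rare event.* Let

$$
n_j=\Big\lceil\frac{\log(\rho/(\lambda_0\omega_j))}{\log(\lambda_0A-1)}\Big\rceil=\Big(2+\frac p{p-2}+o(1)\Big)\frac{\log k_j}{\log(\lambda_0A-1)}.
$$

For large $j$, we have $k_j+n_j<k_{j+1}$. Consider the event that:

- $\xi_{k_i}=2$ for all $1\le i<j$;
- the reference process has $s_x^{k_j}\le b_j/2$;
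- iterations $k_j,\dots,k_j+n_j$ are forced with index $1$.

These three conditions are independent, so the event has probability at least $2^{-j}(P_1/2)^{n_j+1}$.

On this event, the coordinate $v$ stays zero until iteration $k_j$, which sets it to $\lambda_{k_j}^\circ\omega_j$. Each of the next $n_j$ iterations replaces $v$ by the projection of $(1-\lambda_k^\circ A)v$ onto $[-\rho,\rho]$. Hence $|t_v^k|=\rho$ at $k=k_j+n_j+1$. For these $k$,

$$
\mathbb E\,d(t^k)^2\ge\rho^2\,2^{-j}(P_1/2)^{n_j+1}=k^{-\theta+o(1)},\qquad\theta=\Big(2+\frac p{p-2}\Big)\frac{\log(2/P_1)}{\log(\lambda_0A-1)}.
$$

For large $A$, we have $\theta<a$. ∎

## 5 Conclusions

We determined the worst-case expected last-iterate behavior of AEG-VR under $\alpha$-symmetric smoothness and $p$-quasi-sharpness, with no assumptions on the trajectory. Linear convergence holds for $1<p\le2$, except when $p=2$, $\alpha=1$, and the solution set is unbounded.

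In that exceptional case, and for $p=1$, rare excursions can reduce the stepsize permanently. They produce stretched-exponential or polynomial rates, and the modified rule of Theorem 3.9 removes both losses. For $p>2$, late unstable iterations make the expected rate an arbitrarily slow power of $k$, although $k^{-2/(p-2)}$ remains valid in probability.

The results concern dependence on $k$, and we have not optimized the constants. We leave open whether an equally simple change of the stepsize restores the rate $k^{-2/(p-2)}$ in expectation.
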